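\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\xv}{{\bf x}}
\newcommand{\zv}{{\bf z}}
\newcommand{\tv}{{\bf t}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\sv}{{\bf s}}
\newcommand{\kv}{{\bf k}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Seg}{\mathcal{G}}
\newcommand{\Put}{\mathsf{put}}
\newcommand{\Get}{\mathsf{get}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Minimax vector source coding in optimal time for\\ discrete long sequences with unknown distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a prefix code for sequences of length $N$ over $L\le N$ symbols whose worst-case regret against i.i.d.\ sources is within $O((L/N)^{1/7})$ bits of the best possible for any prefix code. This gap refers to the whole sequence, and it vanishes when $L=o(N)$. On a word RAM with $\Theta(\log N)$-bit words and packed input, encoding and decoding take deterministic time $O(N\log L/\log N)$, which is the time needed to read the input. By comparison, the run-length scheme of Woldemariam, Liu and Scaglione guarantees a constant gap to the entropy per symbol, with complexity $O(N\log L)$. Our results are asymptotic, and the hidden constants are large.
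\end{abstract}

\noindent\textbf{Keywords:} Data compression, universal coding, minimax regret, bits-back coding, bit analysis

\section{Introduction}
A source code for data of unknown distribution is judged by how many bits it writes and by how long it takes to write them. Woldemariam, Liu and Scaglione \cite{wls} studied both costs for $N$ independent and identically distributed (i.i.d.) symbols from an alphabet of size $L=o(N)$. They send the symbol frequencies and then describe the positions by Golomb-coded run lengths, with complexity $O(N\log L)$. Their main theorem bounds the asymptotic rate under a distribution $f$ by $H(f)+C(f)$, where the gap $C(f)$ does not decrease with $N$. This work reduces both costs to their limits.

The limit on the length is well understood. Shtarkov \cite{shtarkov} showed that, with real-valued code lengths, the smallest worst-case excess over the empirical entropy is $\log S$, where $S$ is the normalizer of the normalized maximum likelihood (NML) distribution. Its asymptotics for all alphabet sizes are given in \cite{sw}. Drmota and Szpankowski \cite{ds} characterized the optimal integer lengths, and showed that integrality costs a further $\log_2\log_2e\approx0.529$ bits for binary memoryless sources.

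Attaining this limit quickly is harder. The value of $S$ can be computed in linear time \cite{km}, but arithmetic coding needs conditional NML probabilities, and the exact mixture representation in \cite{brw} uses one component per frequency vector. The usual remedy is to change the distribution. For fixed $L$, the Krichevsky--Trofimov mixture \cite{kt} loses $(L-1)/2+o(1)$ bits on constant sequences, and Xie and Barron \cite{xb} remove this loss for real-valued lengths. For growing $L$, Yang and Barron \cite{yb} code the frequencies independently, at an extra cost logarithmic in $N$.

Other work speeds up the description of the positions. Barbay et al.\ \cite{barbay} encode and decode in linear time with $o(N)$ redundant bits, apart from the model. Kosolobov \cite{kosolobov} shows that tabled asymmetric numeral systems (ANS) exceed the empirical entropy by $O(L+\log N)$ bits when the frequencies are free and $N$ is a power of two. For binary inputs, Garivier \cite{garivier} recently gave a gap code with $O(N^{0.793}\log N)$ redundant bits. For fixed alphabets, Ryabko \cite{ryabko} comes within three bits of enumerative coding \cite{cover} with $O(\log^3N)$ bit operations per symbol.

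We give a prefix code whose length on every sequence, for all $2\le L\le N$, is at most $N$ times the empirical entropy plus
\[
\log_2S+\log_2\log_2e+O\big((L/N)^{1/7}\big)
\]
bits. This is minimax up to the last term. With $\Theta(\log N)$-bit words and packed input, the code runs in the optimal time $O(N\log L/\log N)$. We know of no earlier scheme with both guarantees, even for $L=2$. We keep the split into frequencies and positions used in \cite{wls}, but replace both component codes.

Several ingredients are borrowed. We use ANS \cite{duda} with bits-back coding \cite{bbans,bamler}, a combination applied to sampling without replacement in \cite{severo}. The tree function is a standard tool for evaluating $S$ \cite{sw}; here it supplies latent variables for coding. Repairing an i.i.d.\ sample by a few random insertions is an idea from \textsc{MergeShuffle} \cite{merge}. The constant $\log_2\log_2e$ and its explanation by equidistribution come from \cite{ds}; we prove a local version that makes the rounding fast.

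\section{Problem Formulation}
The input is $\xv=[x_1,\dots,x_N]$ over the alphabet $\{0,\dots,L-1\}$, where $2\le L\le N$ and both numbers are known to the decoder. Logarithms are binary unless written $\ln$, and all implied constants are absolute. The \emph{type} $\tv$ of a string lists its symbol frequencies. For a type with total $n$, let
\[
B(\tv)=\frac{n!}{\prod_\ell t_\ell!},\qquad r(\tv)=n-\max_\ell t_\ell .
\]
Thus $B(\tv)$ counts the strings of type $\tv$. The largest probability that an i.i.d.\ source gives to $\xv$ is $2^{-NH(\tv(\xv)/N)}$, so the \emph{regret} of a code $\Enc$ on $\xv$ is $|\Enc(\xv)|-NH(\tv(\xv)/N)$. Define
\begin{equation}\label{eq:nml}
S=\sum_{\xv}2^{-NH(\tv(\xv)/N)},\qquad \phi(\tv)=NH(\tv/N)+\log S,\qquad \Pi(\tv)=B(\tv)2^{-\phi(\tv)} .
\end{equation}
Then $\Pi$ is the NML distribution on types. We write $\eta=(L/N)^{1/7}$.

Our goal is a prefix code that minimizes both the maximum regret and the running time. Time is measured on a word RAM with $\Theta(\log N)$-bit words and unit-cost arithmetic, shifts and Boolean operations. Strings are packed with $\lceil\log L\rceil$ bits per symbol, the input is read-only, and the output is written separately. The construction of all tables counts towards the time.

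\section{Proposed Method}
The encoder builds one large integer in three stages. It records the positions given the type, adjusts the integer to a target length, and records the type. The decoder undoes the stages in reverse order. We assume that $N$ exceeds a sufficiently large absolute constant. For smaller $N$, a fixed-length code meets our bounds once their constants are enlarged.

\medskip\noindent\textbf{Message stack}.
Let $W$ be the least power of two with $W\ge N^4$, and let $V=4W^2$. The \emph{message} is a positive integer $\sigma$, and its \emph{heads} are the numbers $\lfloor\sigma/2^h\rfloor$, $h\ge0$. For an integer $1\le m\le\sigma$, exactly one head lies in $[m,2m)$. For $0\le j<n$, the operation $\Put(j,n)$ replaces the head $\zeta\in[W,2W)$ by $n\zeta+j$ and keeps the lower bits. Its inverse $\Get(n)$ replaces the head in $[nW,2nW)$ by its quotient by $n$ and returns the remainder.

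A \emph{table} consists of a modulus $n\le2W$ and disjoint ordered lists of \emph{slots} from $\{0,\dots,n-1\}$, with $c_a$ slots for the value $a$. A \emph{step} of the encoder first pads $\sigma$ by doubling it until $\sigma\ge2W^2$. It then does one of the following.
\begin{itemize}
\item \emph{Push} $a$: set $i=\Get(c_a)$ and call $\Put(j,n)$, where $j$ is slot number $i$ of $a$.
\item \emph{Pop}: set $j=\Get(n)$, find the $a$ and $i$ for which $j$ is slot number $i$ of $a$, call $\Put(i,c_a)$, and return $a$. The encoder pops only from tables without unused slots.
\end{itemize}

Most tables come from weights $P(a)$ on at most $N+1$ values, with sum at most $1$. To \emph{push with $P$}, we use modulus $W+3(N+1)$ and integers
\[
WP(a)<c_a\le WP(a)+3 .
\]
To \emph{pop with $P$}, we require the sum to be at least $1-1/W$, and use modulus $\sum_ac_a$ and integers
\[
\max\{0,WP(a)-3\}\le c_a\le WP(a).
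\]
It suffices to know $P(a)$ within $1/(2W)$, and both sides use the same approximation. A value known to have $P(a)<1/W$ is not evaluated: it gets one slot in a push and none in a pop. Unless stated otherwise, the lists are consecutive intervals in the order of the values.

\medskip\noindent\textbf{Support encoding}.
This stage creates a message that determines a string once its type is known. It starts from the \emph{seed} of a substring whose type $\uv$ has small $r(\uv)$. The seed is $B(\uv)$ plus the index of the substring among the strings of its type, so it lies in $[B(\uv),2B(\uv))$. To compute the index, we enumerate as in \cite{cover} the set of positions not holding the first most frequent symbol, and then the arrangement of the symbols on that set.

\emph{Large alphabets}, $L>N^{1/20}$. We keep the symbols of $x_i,\dots,x_N$ in an array called the urn, which is sorted when $i=1$. Each symbol has a list of its cells, and each cell stores its index in that list. To delete $x_i$, we vacate the last cell in its list. As in the shuffle of \cite{durstenfeld}, the final entry of the urn then fills the hole, if one remains, and its list entry is updated. The state before this deletion depends only on $\tv$ and $x_1,\dots,x_{i-1}$. It serves as the table for $x_i$, with the cells as slots. The encoder deletes $x_1,x_2,\dots$ until the remaining suffix has $r\le\log V$, and takes the seed of that suffix as its message. It then undoes the deletions one at a time, pushing each restored symbol.

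\emph{Small alphabets}, $L\le N^{1/20}$. Here a step must process many symbols. Put
\[
b=\Big\lfloor\frac{\log N}{8\lceil\log L\rceil}\Big\rfloor,\qquad \Delta=\lceil N^{3/5}\rceil,\qquad R=4\log(VW^{2L}).
\]
The procedure \textsc{Bulk} adds a string of known type $\vv$ to an existing message.
\begin{enumerate}
\item Let $\lambda_\ell=\max\{v_\ell-\Delta,0\}$ and $\Lambda=\sum_\ell\lambda_\ell$. For each $\ell$, pop $s_\ell$ with the Poisson weights of mean $\lambda_\ell$ on the window $|s_\ell-\lambda_\ell|\le\Delta$. If $\lambda_\ell=0$, simply set $s_\ell=0$. In both cases $0\le v_\ell-s_\ell\le2\Delta$.
\item For each $\ell$ in turn, repeat the following $v_\ell-s_\ell$ times. Push $\ell$, using the current string length as the modulus and the positions of $\ell$, in increasing order, as its slots. If slot $j$ was used, swap position $j$ with the last position and delete the last symbol.
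\item The remaining string has type $\sv$. If $\Lambda>0$, push it in blocks of $b$ symbols, last block first, with the i.i.d.\ law $\theta_\ell=\lambda_\ell/\Lambda$. A shorter last block has its own table. Then push the length of the string with the Poisson weights of mean $\Lambda$.
\end{enumerate}
Every positive mean $\lambda$ above has $\lambda+\Delta\le N$. By the Chernoff bound, the Poisson mass outside $[\lambda-\Delta,\lambda+\Delta]$ is at most $2e^{-\Delta^2/(2N)}<1/W$, so the pops are admissible.

A string $\zv$ of length $n$ and type $\tv$ is now encoded recursively. If $r(\tv)\le R$, its message is its seed. Otherwise we split it into $\zv'$, of length $\lceil n/2\rceil$ and type $\uv$, and $\zv''$, of type $\vv=\tv-\uv$. We create the message of $\zv'$ recursively and apply \textsc{Bulk} to $\zv''$. We then push $u_{L-1},\dots,u_0$, using for $u_\ell$ its conditional law given $u_0,\dots,u_{\ell-1}$ under the multivariate hypergeometric distribution $B(\uv)B(\tv-\uv)/B(\tv)$.

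\medskip\noindent\textbf{Length rounding}.
We first partition the types with total $N$ into \emph{lines}. Divide the alphabet into consecutive pairs, the last group being a triple if $L$ is odd. Given $\tv$, select the first group with the largest total $y$, so that $y\ge2N/L$. Along the line of $\tv$, all coordinates outside this group stay fixed. If the group is a pair, the line consists of all $y+1$ ways to split $y$.

If the group is a triple, index it cyclically and fix integers $\tau_0,\tau_1,\tau_2$, as equal as possible, with sum $y+1$. The inequalities $t_i\ge\tau_i$ can neither all hold nor all fail. Hence exactly one $i$ has $t_i<\tau_i$ and $t_{i+1}\ge\tau_{i+1}$. The line keeps $t_i$ fixed and lets $t_{i+1}$ run from $\tau_{i+1}$ to $y-t_i$, which gives at least $\tau_{i+2}+1$ points.

All points of a line select the same group and the same $i$, so the lines form a partition. Each line has at least $y/3$ points, and on it two coordinates $(j,m-j)$ vary, with $2y/3\le m\le y$. We cut each line into \emph{segments} of $J=\lceil y^{3/4}/3\rceil$ consecutive points, joining any remainder to the last segment.

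Let $\gamma=\log\log e+A\eta$, where the absolute constant $A$ is chosen in Section~\ref{sec:analysis}. The \emph{target length} $\mu(\tv)$ is the integer part of a fixed-point number computed from $\tv$ that lies in $[\phi(\tv)+\gamma,\ \phi(\tv)+\gamma+1/N]$. For the segment $\Seg$ containing $\tv$, let
\[
Z_\Seg=\sum_{\uv\in\Seg}B(\uv)2^{-\mu(\uv)} .
\]
The encoder pushes $\tv$ with the weights $B(\uv)2^{-\mu(\uv)}/Z_\Seg$ on $\Seg$. It then pops a substitute type $\tilde\tv\in\Seg$ with the weights $\Pi(\uv)/\Pi(\Seg)$.

\medskip\noindent\textbf{Type encoding}.
It remains to record $\tilde\tv$ according to $\Pi$. We introduce latent variables that give the conditional probabilities a closed form. Let
\[
F(n,k)=\frac{k\,n^{n-k-1}}{(n-k)!}\quad(1\le k\le n),\qquad F(0,0)=1,
\]
and let $F=0$ elsewhere. By Lagrange inversion, $F(n,k)$ is the coefficient of $z^n$ in $T(z)^k$, where $T=ze^T$ is the tree function. Therefore
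\begin{equation}\label{eq:conv}
\sum_jF(j,k)F(n-j,k')=F(n,k+k').
\end{equation}
Put $\alpha(n)=n^n/n!$, with $\alpha(0)=1$, and $q(k|n)=F(n,k)/\alpha(n)$. For $1\le k\le n$ we have $q(k|n)=\frac kn\prod_{i=0}^{k-1}(1-i/n)$, and telescoping gives
\begin{equation}\label{eq:tail}
\sum_{k'\ge k}q(k'|n)=\prod_{i=0}^{k-1}\Big(1-\frac in\Big)\le e^{-k(k-1)/(2n)} .
\end{equation}
So $q(\cdot|n)$ is a distribution. With $\kappa=4\log W$, the values with $k^2>\kappa n$ have total mass below $1/W$.

Since $\Pi(\tilde\tv)=\prod_\ell\alpha(\tilde t_\ell)/(\alpha(N)S)$, the law $\Pi$ is a marginal of
\begin{equation}\label{eq:joint}
\mathbb P(\tilde\tv,\kv)=\Pi(\tilde\tv)\prod_\ell q(k_\ell|\tilde t_\ell)=\frac{\prod_\ell F(\tilde t_\ell,k_\ell)}{\alpha(N)S}.
\end{equation}
Write $K=\sum_\ell k_\ell$. By \eqref{eq:conv}, $\mathbb P(\kv)=q(K|N)/S$. Thus $\kv$ is uniform given $K$, and
\begin{equation}\label{eq:K}
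\mathbb P(K)=\frac1S\binom{K+L-1}{L-1}q(K|N),\qquad S=\sum_K\binom{K+L-1}{L-1}q(K|N).
\end{equation}
Again by \eqref{eq:conv}, the law of $\tilde t_\ell$ given $\kv$ and $\tilde t_0,\dots,\tilde t_{\ell-1}$ is
\begin{equation}\label{eq:cond}
P_\ell(j)=\frac{F(j,k)F(n-j,k')}{F(n,k+k')},\qquad n=N-\sum_{i<\ell}\tilde t_i,\quad k=k_\ell,\quad k'=\sum_{i>\ell}k_i .
\end{equation}
The encoder proceeds as follows.
\begin{enumerate}
\item For each $\ell$, pop $k_\ell$ with the weights $q(\cdot|\tilde t_\ell)$ on $k_\ell^2\le\kappa\tilde t_\ell$. By Cauchy--Schwarz, $K\le K_0:=\min\{N,\sqrt{\kappa LN}\}$.
\item For $\ell=L-1,\dots,0$, push $\tilde t_\ell$ with $P_\ell$. Skip the push if $k=0$ or $k'=0$, since the value is then determined.
\item Write $\kv$ as a string of $K$ stars and $L-1$ bars, and push its characters from last to first. The table of a character has one slot for each character of the suffix starting there.
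\item Push $K$ with the law \eqref{eq:K} conditioned on $K\le K_0$.
\end{enumerate}

For small alphabets, we replace $P_\ell$ in item 2 by a step function. By Cauchy--Schwarz, $\tilde t_\ell$ lies in the interval
\[
I=\{j:\ k\le j,\ \ k'\le n-j,\ \ k^2\le\kappa Lj,\ \ k'^2\le\kappa L(n-j)\}.
\]
For each power of two $M$, cut $\{j\in I:M\le\min(j,n-j)<2M\}$ into $O(\sqrt N)$ pieces of at most $\lceil M/\sqrt N\rceil$ consecutive points. On each piece, let $\tilde P_\ell$ be $1-N^{-2/5}$ times the value of $P_\ell$ at the first point. Outside $I$, let $\tilde P_\ell=0$. Lemma~\ref{lem:type} shows that these weights are admissible.

\medskip\noindent\textbf{Codeword}.
Let $g=\lceil\frac14\log N\rceil$. An input with $r(\tv)\le500$ bypasses the three stages. Its codeword consists of $g$ zeros followed by fixed-length fields for $r(\tv)$, the most frequent symbol, and the position and value of every other entry.

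For all other inputs, the encoder finishes by pushing a flag that owns the slots $1,\dots,2^g-1$ of the modulus $2^g$. The binary expansion of $\sigma$ then starts with a one, $\log W$ further bits, and $g$ bits that are not all zero. We drop the leading one and move those $g$ bits to the front. The result has $\lfloor\log\sigma\rfloor$ bits. Algorithm~\ref{alg} collects the stages.

\begin{algorithm}[ht]
\caption{Minimax encoder.}\label{alg}
\begin{algorithmic}
\Require $\xv\in\{0,\dots,L-1\}^N$.
\State Compute $\tv=\tv(\xv)$. If $r(\tv)\le500$, output the bypass codeword and stop.
\State Create $\sigma$ by support encoding.
\State Push $\tv$ within its segment, and pop $\tilde\tv$ from that segment.
\State Pop $\kv$, and then push $\tilde\tv$, $\kv$ and $K$.
\State Push the flag and output the rearranged bits of $\sigma$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Decoding}.
The first $g$ bits show whether the bypass was used. If it was not, the decoder restores the message and undoes the steps in reverse order, without padding. A push is undone by a pop, and a pop by a push, with the same table. After the flag, it recovers $K$, $\kv$ and $\tilde\tv$, pushes back $\kv$ and $\tilde\tv$, and pops $\tv$. For large alphabets it then runs the urn forward until $r\le\log V$. For small alphabets, as long as $r>R$, it recovers $\uv$, undoes \textsc{Bulk}, and recurses.

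To undo \textsc{Bulk}, the decoder recovers the shortened string and counts its type $\sv$. The vector $\vv-\sv$ tells it which symbols to reinsert. To reinsert $\ell$, it obtains $j$ by $\Get$, appends $\ell$, swaps it with position $j$, and returns the rank of that occurrence by $\Put$. Finally it pushes back the values $s_\ell$.

Both $\Put$ and $\Get$ commute with appending low-order bits, and padding only appends such bits. By induction, the decoder's integer always has the corresponding message of the encoder as a head. At the end the decoder knows the type $\uv$ of the seed, and reads the seed as the unique head in $[B(\uv),2B(\uv))$. So it returns $\xv$ on every bit string that begins with $\Enc(\xv)$. In particular, $\Enc$ is a prefix code.

\section{Asymptotic Analysis}\label{sec:analysis}
We now bound the length and the running time, uniformly over $2\le L\le N$.

\medskip\noindent\textbf{Bit analysis}.
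The main result holds for each individual sequence.

\begin{theorem}\label{thm:bits}
There is an absolute constant $C_0$ such that, for all $2\le L\le N$ and every $\xv\in\{0,\dots,L-1\}^N$, the proposed prefix code satisfies
\begin{equation}\label{eq:main}
|\Enc(\xv)|\le NH(\tv(\xv)/N)+\log S+\log\log e+C_0(L/N)^{1/7}.
\end{equation}
Conversely, every uniquely decodable binary code has regret at least $\log S+\log\log e-C_0(L/N)^{1/7}$ on some input.
\end{theorem}

The proof uses four lemmas. To track the message size, we assign a \emph{charge} to each step. A push with an explicitly given table is charged $n/c_a$. A push with $P$ may be charged any number that is at least $\min\{1/P(a),W\}$, and by default it is charged $1/P(a)$. A pop with $P$ that returns $a$ is charged $P(a)$. This is at least $1/W$, because $c_a\ge1$. Only pops have charges below one.

\begin{lemma}\label{lem:stack}
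Suppose that $O(N)$ steps have charges $\rho_1,\rho_2,\dots$ with product $\rho$, and that $\rho_1\cdots\rho_i\ge1/D$ for every $i\ge0$. Then they turn $\sigma$ into a message of size at most $(1+O(N^{-2}))\,\rho\max\{\sigma,VD\}$.
\end{lemma}
\begin{proof}
Suppose that $\Put(j,n)$ maps $\sigma$ to $\sigma'$ using the head $\zeta=\lfloor\sigma/2^h\rfloor\ge W$. Both $\sigma$ and $\sigma'/n$ lie in $[\zeta2^h,(\zeta+1)2^h)$, so they agree within a factor $1+1/W$. The same estimate applies to $\Get$. Padding gives a number no larger than $\max\{\sigma,V\}$. By the choice of the slot counts, step $i$ therefore satisfies
\[
\sigma_i\le(1+\epsilon)\rho_i\max\{\sigma_{i-1},V\},\qquad \epsilon=O(N^{-3}).
\]
The numbers $(1+\epsilon)^i\rho_1\cdots\rho_i\max\{\sigma,VD\}$ are all at least $V$, so they bound $\sigma_i$ by induction.
\end{proof}

Let $t_{(0)}\ge t_{(1)}\ge\cdots$ be the sorted entries of a type. From $\binom nk\ge(n/k)^k$ we obtain
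\begin{equation}\label{eq:B}
B(\tv)=\prod_\ell\binom{t_{(0)}+\dots+t_{(\ell)}}{t_{(\ell)}}\ge\prod_\ell(\ell+1)^{t_{(\ell)}}\ge2^{r(\tv)} .
\end{equation}

\begin{lemma}\label{lem:support}
Support encoding produces a message of size at most $(1+O(1/N))\,2B(\tv)$.
\end{lemma}
\begin{proof}
Deleting a symbol of frequency $c$ from a string of length $n'$ divides $B$ by $n'/c$, and it lowers $r$ by zero or one.

For large alphabets, the claim is immediate if the seed covers the whole input. Otherwise the suffix has a type $\uv$ with $r(\uv)=\log V$, so its seed is at least $V$ by \eqref{eq:B}. The charges multiply to $B(\tv)/B(\uv)$, and Lemma~\ref{lem:stack} applies with $D=1$.

For small alphabets, we first consider \textsc{Bulk}. With $s=\sum_\ell s_\ell$,
\[
\prod_\ell\frac{e^{-\lambda_\ell}\lambda_\ell^{s_\ell}}{s_\ell!}=\frac{e^{-\Lambda}\Lambda^s}{s!}\,B(\sv)\prod_\ell\theta_\ell^{s_\ell}.
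\]
So the charges of items 1 and 3 multiply to $B(\sv)$; this is also true when $\Lambda=0$. The charges of item 2 multiply to $B(\vv)/B(\sv)$. The total is $B(\vv)$ whichever $\sv$ was popped, and we may take $D=W^L$.

Now consider one level of the recursion, with $r=r(\tv)>R$. We claim that
\begin{equation}\label{eq:gain}
B(\tv)/B(\vv)\ge e^{r/4}\ge VW^{2L}.
\end{equation}
Delete the $\lceil n/2\rceil$ symbols of $\zv'$ one at a time, and let $n'$ and $r'$ be the current values of $n$ and $r$. Each deletion divides $B$ by at least $n'/(n'-r')\ge e^{r'/n}$. If $r'\ge r/2$ throughout, the claim follows. Otherwise $r'$ drops more than $r/2$ times. It drops only when another symbol is at least as frequent as the deleted one, and then $n'/c\ge2$. Since $2^{r/2}\ge e^{r/4}$, the claim follows again.

Charge each push of a $u_\ell$ the minimum of $W$ and its inverse probability. The product of these charges is at most $B(\tv)/(B(\uv)B(\vv))$, and it is also at most $W^L$. Let $\sigma'$ be the message of $\zv'$. Two applications of Lemma~\ref{lem:stack} bound the message of $\zv$ by
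\[
(1+O(N^{-2}))\max\Big\{\frac{B(\tv)}{B(\uv)}\,\sigma',\ VW^{2L}B(\vv)\Big\}.
\]
By \eqref{eq:gain}, the second term is at most $B(\tv)$. Induction over the $O(\log N)$ levels, starting from the seed, completes the proof.
\end{proof}

\begin{lemma}\label{lem:type}
For small alphabets, the weights $\tilde P_\ell$ sum to at most one. For all alphabets, the charges of type encoding multiply to at most $(1+O(N^{-1/4}))/\Pi(\tilde\tv)$.
\end{lemma}
\begin{proof}
The pops contribute $\prod_\ell q(k_\ell|\tilde t_\ell)$. The stars and bars contribute $\binom{K+L-1}{L-1}=1/\mathbb P(\kv|K)$. With the exact laws $P_\ell$, all pushes together therefore contribute at most $1/\mathbb P(\tilde\tv,\kv)$. By \eqref{eq:joint}, the product is at most $1/\Pi(\tilde\tv)$.

It remains to compare $\tilde P_\ell$ with $P_\ell$ when $L\le N^{1/20}$. If $m\ge\sqrt N$, $k\ge1$ and $k^2\le\kappa Lm$, then $k\le m/2$ and
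\begin{align*}
\ln\frac{F(m+1,k)}{F(m,k)}&=(m-k-1)\ln\Big(1+\frac1m\Big)-\ln\Big(1-\frac k{m+1}\Big)\\
&=1+O\Big(\frac1m+\frac{k^2}{m^2}\Big)=1+O\Big(\frac{\kappa L}m\Big).
\end{align*}
A piece with more than one point has $M>\sqrt N$. When $j$ increases by one within it, the leading terms of the two factors in \eqref{eq:cond} cancel, so $\ln P_\ell$ changes by $O(\kappa L/M)$. Over the whole piece it changes by $O(\kappa L/\sqrt N)=o(N^{-2/5})$. Hence
\[
(1-2N^{-2/5})P_\ell\le\tilde P_\ell\le P_\ell\quad\text{on } I.
\]
So the weights sum to at most one, and the $L$ pushes lose a factor $1+O(LN^{-2/5})=1+O(N^{-1/4})$.
\end{proof}

The last lemma says that the fractional part of $\phi$ is nearly uniform within every single segment.

\begin{lemma}\label{lem:equi}
Uniformly over segments $\Seg$ and real numbers $\delta$,
\[
\sum_{\tv\in\Seg}B(\tv)2^{-\lfloor\phi(\tv)+\delta\rfloor}=2^{-\delta}\,\Pi(\Seg)\big(\log e+O(\eta)\big).
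\]
\end{lemma}
\begin{proof}
Let $Y$ be the fractional part of $\phi(\tv)+\delta$ when $\tv$ has the law $\Pi$ conditioned on $\Seg$. The sum equals $2^{-\delta}\Pi(\Seg)\,\mathbb E2^Y$.

We use two classical estimates. The first is van der Corput's bound \cite[Thm.~2.2]{gk}. If a real $C^2$ function satisfies $\nu\le|\psi''|\le4\nu$ on an interval of length at most $X$, where $X\ge1$, then the sum of $e^{2\pi i\psi(j)}$ over the integers in that interval is $O(X\nu^{1/2}+\nu^{-1/2})$. The second is the Erd\H os--Tur\'an inequality \cite[Ch.~2, Thm.~2.5]{kn}, which extends to weighted points by rational approximation of the weights. For every integer $U\ge1$,
\begin{equation}\label{eq:et}
\sup_{0\le u\le1}|\Pr(Y<u)-u|=O\Big(\frac1U+\sum_{h=1}^U\frac{|\mathbb Ee^{2\pi ihY}|}h\Big).
\end{equation}

Parametrize $\Seg$ by its varying coordinates $(j,m-j)$. Up to a constant, $\phi=-j\log j-(m-j)\log(m-j)$. The conditional law is proportional to $w(j)=\beta(j)\beta(m-j)$, where $\beta(j)=e^{-j}\alpha(j)$. The sequence $\beta$ is decreasing, and $\beta(j)=\Theta((j+1)^{-1/2})$ by Stirling's formula. Thus the total weight of $\Seg$ is $\Omega(J/m)$.

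For a power of two $M$, consider the points of $\Seg$ with $M\le j<2M$ and $j\le m/2$. There $(\ln2)|\phi''|=1/j+1/(m-j)$ lies in $[1/(2M),2/M]$. Every partial sum of $e^{2\pi ih\phi}$ over these points is therefore $O(\sqrt{hM})$. On the same range, $w$ is a product of two monotone factors, and both its maximum and its total variation are $O((Mm)^{-1/2})$. Summation by parts bounds the weighted sum by $O(\sqrt{h/m})$.

The ranges with $j>m/2$ are symmetric, and each of $j=0$ and $j=m$ has weight $O(m^{-1/2})$. Adding the $O(\log y)$ ranges and dividing by the total weight gives
\[
|\mathbb Ee^{2\pi ihY}|=O\big(\sqrt{hm}\,(\log y)/J\big)=O\big(\sqrt h\,y^{-1/4}\log y\big).
\]
With $U=\lceil y^{1/6}\rceil$, the right side of \eqref{eq:et} is $O(y^{-1/6}\log y)$. This is $O(\eta)$, since $y\ge2N/L$. Integration by parts now gives $\mathbb E2^Y=\int_0^12^u\,du+O(\eta)=\log e+O(\eta)$.
\end{proof}

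\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Write $\tv=\tv(\xv)$ and $r=r(\tv)$.

\emph{Inputs with $r>500$.} If $r\le N/2$, then $B(\tv)\ge\binom Nr\ge(N/500)^{500}$. Otherwise $B(\tv)\ge2^{N/2}$ by \eqref{eq:B}. As $W<2N^4$, in both cases $B(\tv)\ge W^{100}$.

We apply Lemma~\ref{lem:stack} to the $O(N)$ steps that follow support encoding, and first bound $D$. The pop of $\tilde\tv$ has charge at least $1/W$. Every nonzero $F(n,k)$ is at least one, and $\alpha(n)\le e^n$. So the pop of $k_\ell$ has charge at least $\max\{1/W,e^{-\tilde t_\ell}\}$. We use $1/W$ for the two largest coordinates of $\tv$ and for the two coordinates that vary on its segment $\Seg$. For the others we use $e^{-\tilde t_\ell}=e^{-t_\ell}$. By \eqref{eq:B}, $\prod_{\ell\ge2}3^{t_{(\ell)}}\le B(\tv)$, so we may take
\[
D=W^5B(\tv)^{1/\ln3}.
\]
Since $100(1-1/\ln3)>8$, we get $VD=4W^7B(\tv)^{1/\ln3}\le B(\tv)$.

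The flag has charge $1+O(N^{-1/4})$. By Lemmas~\ref{lem:stack}--\ref{lem:type}, the final message satisfies
\begin{align*}
\sigma&\le(1+O(N^{-1/4}))\;
\overbrace{2B(\tv)}^{\text{support}}\;
\overbrace{\frac{Z_\Seg}{B(\tv)2^{-\mu(\tv)}}\cdot\frac{\Pi(\tilde\tv)}{\Pi(\Seg)}}^{\text{rounding}}\;
\overbrace{\frac1{\Pi(\tilde\tv)}}^{\text{type}}\\
&=(1+O(N^{-1/4}))\,2^{\mu(\tv)+1}\,\frac{Z_\Seg}{\Pi(\Seg)}.
\end{align*}
Because $\mu\ge\lfloor\phi+\gamma\rfloor$, Lemma~\ref{lem:equi} gives $Z_\Seg/\Pi(\Seg)\le2^{-A\eta}(1+O(\eta))$. Also $N^{-1/4}\le\eta$. Hence
\[
\sigma\le2^{\mu(\tv)+1}\,2^{-A\eta}(1+C_1\eta)
\]
for an absolute constant $C_1>0$ that does not depend on $A$. We choose $A=\lceil2C_1\rceil$, which makes $\sigma<2^{\mu(\tv)+1}$. Then $|\Enc(\xv)|\le\mu(\tv)\le\phi(\tv)+\gamma+1/N$, and \eqref{eq:main} follows.

\emph{Inputs with $r\le500$.} Here $NH(\tv/N)\ge\log B(\tv)\ge\log\binom Nr\ge r\log N-O(1)$. The bypass codeword therefore has regret at most $\frac14\log N+501\log L+O(1)$. We show that this is at most $\log S$.

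Let $m=\lfloor\sqrt N\rfloor$. The product in \eqref{eq:tail} gives $\sum_{K\ge m}q(K|N)\ge1-m(m-1)/(2N)\ge1/2$. By \eqref{eq:K},
\[
S\ge\frac12\binom{m+L-1}{L-1}\ge\frac12\max\big\{m,\ 2^{\min(m,L-1)}\big\}.
\]
If $501\log L\le\frac18\log N$, the first term suffices. Otherwise $L>N^{1/4008}$, and the second term exceeds any fixed power of $N$ once $N$ is large.

\emph{Converse.} For a uniquely decodable code $\Enc'$, let $\delta=\max_\xv\{|\Enc'(\xv)|-\phi(\tv(\xv))\}$. Lengths are integers, so $|\Enc'(\xv)|\le\lfloor\phi(\tv(\xv))+\delta\rfloor$. We apply the Kraft--McMillan inequality and sum Lemma~\ref{lem:equi} over all segments:
\[
1\ge\sum_\tv B(\tv)2^{-\lfloor\phi(\tv)+\delta\rfloor}\ge2^{-\delta}\max\{1,\ \log e-O(\eta)\}.
\]
Thus $\delta\ge\log\log e-O(\eta)$.
\end{proof}

Suppose now that the entries of $\xv$ are i.i.d.\ with an unknown distribution $f$. Concavity gives $\mathbb EH(\tv(\xv)/N)\le H(f)$. Each type contributes at most one to $S$, so $S\le\binom{N+L-1}{L-1}$. Theorem~\ref{thm:bits} then yields, uniformly in $f$,
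\begin{equation}\label{eq:rate}
\frac1N\mathbb E|\Enc(\xv)|\le H(f)+\frac{\log S+O(1)}N\le H(f)+O\Big(\frac LN\log\frac{2N}L\Big).
\end{equation}
Throughout the regime $L=o(N)$ of \cite{wls}, the asymptotic gap $C(f)$ is thus replaced by zero.

\medskip\noindent\textbf{Complexity analysis}.
The running time matches the size of the packed input.

\begin{theorem}\label{thm:time}
In the model of Section~2 and for all $2\le L\le N$, the proposed encoder and decoder run in deterministic worst-case time $O(N\log L/\log N)$. Every deterministic lossless encoder needs time $\Omega(N\log L/\log N)$.
\end{theorem}
\begin{proof}
An encoder that leaves a symbol unread gives the same output on two inputs. One word meets $O(\log N/\log L)$ symbols, which proves the lower bound. Each estimate below applies to both the encoder and the decoder.

\emph{Arithmetic.} We store the message as a packed stack with its leading bit on top. Then $\Put$ and $\Get$ touch $O(\log N)$ bits and take constant time. Padding affects only messages of $O(\log N)$ bits, so it also takes constant time.

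Fix a large constant $c$. In time $O(\sqrt N)$ we tabulate $\ln x$ on $[1,2]$ and $e^{-x}$ on $[0,c\ln N]$ at spacing $\Theta(N^{-1/4})$. We also tabulate $\ln n!$ and the bit length of $n$ for $n\le N^{1/4}$. A bounded number of Taylor or Stirling terms then gives $\ln n$ and $\ln n!$ for $n\le2N$, and $e^{-x}$ for $x\ge0$, in constant time with error $N^{-c}$. So each Poisson or univariate hypergeometric weight, each $q(k|n)$ and each $P_\ell(j)$ takes constant time at the required accuracy. To normalize a list of weights, we compute their logarithms, subtract the largest, exponentiate and add.

\emph{Rounding.} Under \eqref{eq:joint}, the event $K>K_0$ has probability at most $L/W$. Truncating \eqref{eq:K} therefore gives $\log S$ within $O(N^{-3})$ in time $O(K_0)$. Only two coordinates vary on a segment, so its two tables take time $O(L+N^{3/4})$.

\emph{Seeds.} Apart from a pass over the substring and its type, a seed takes time $O((r+1)^3\log N)$. Indeed, its integers have $O(r+1)$ words, a binomial coefficient costs $O((r+1)^2)$, and each of the $r$ positions is decoded by binary search. The arrangement needs $O(r^2)$ multiplications and divisions by single words.

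\emph{Large alphabets.} A deletion from the urn changes $O(1)$ words, which the encoder logs so that it can undo them. A histogram of the frequencies maintains their maximum, and hence $r$, in constant time. The seed has $r=O(\log N)$. The table for $k_\ell$ has at most $\tilde t_\ell+1$ entries. The modulus for $\tilde t_\ell$ is fixed in advance, so both sides find its slots by scanning $j=0,\dots,\tilde t_\ell$. These costs sum to $O(N+L)$, and $K_0\le N$. The total is $O(N)$, which is the claimed bound because $\log L>\frac1{20}\log N$.

\emph{Small alphabets.} The pops of $\kv$ and the pushes of $\kv$ and $K$ take time $O(\sqrt{\kappa LN})$. The slot counts for $\tilde P_\ell$ are constant on each of $O(\sqrt N\log N)$ intervals, so a slot is located by scanning these intervals and dividing once. Type encoding therefore takes time $O(L\sqrt N\log N)$.

Consider a level of the recursion with string length $n$. We cut the strings at this level into chunks of about $N^{1/4}$ symbols. In each chunk we count the blocks of $b$ symbols, which have at most $N^{1/8}$ bit patterns, and convert these counts into symbol counts. This takes time $O(n/b+N^{7/8}\log N)$ and gives all the types needed. For each symbol we keep a Fenwick tree \cite{fenwick} over its chunk counts. Finding an occurrence from its rank, finding its rank, and updating the string then take time $O(N^{1/4})$. The at most $2L\Delta$ deletions or insertions of \textsc{Bulk} thus cost $O(N^{9/10})$.

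By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, a hypergeometric variable with at most $N$ draws differs from its mean by more than $\Delta$ with probability at most $2e^{-2\Delta^2/N}<1/W$. So the hypergeometric and Poisson tables need only $O(L\Delta)$ evaluations in total.

For the blocks in \textsc{Bulk} we use Marsaglia's layout \cite{marsaglia}. Write each slot count in base $G=2^{\lceil(\log N)/8\rceil}$, which takes $O(1)$ digits. For digit position $d$, reserve a region made of groups of $G^d$ slots. Each block value owns as many consecutive groups there as its $d$th digit. A region has $O(N^{1/4})$ groups, whose owners we tabulate, and each value owns $O(1)$ intervals, whose endpoints we store. Converting between a slot and a pair (value, slot number) then takes constant time in either direction.

A level therefore costs $O(n/b+N^{9/10})$. The seed has $r=O(L\log N)$, and its pass can compare or write $b$ symbols at a time, so it obeys the same bound. The lengths halve from level to level. The total is $O(N/b+N^{9/10}\log N)=O(N\log L/\log N)$.
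\end{proof}

\section{Numerical Results}
We compare the two guarantees for fixed $L$ as $N\to\infty$. The numbers are evaluations of the bounds, not simulations; we have not implemented the code. For the uniform source, the gap in \cite{wls} is
\[
C(f)=2.914\Big(1-\frac1L\Big)+\frac1L\log\frac{L!}{L^L}.
\]
For our code we use Theorem~\ref{thm:bits} and the expansion $\log S=\frac{L-1}2\log\frac N2+\log\frac{\sqrt\pi}{\Gamma(L/2)}+o(1)$ from \cite{xb}. The resulting bounds on the total number of bits above $NH(f)$ are as follows.
\begin{center}
\begin{tabular}{c|c|c}
$L$ & Bound of \cite{wls} & Theorem~\ref{thm:bits}\\\hline
$2$ & $0.957N+o(N)$ & $0.5\log N+0.855+o(1)$\\
$50$ & $1.496N+o(N)$ & $24.5\log N-102.18+o(1)$
\end{tabular}
\end{center}
The constants are rounded. In both rows our running time is $O(N/\log N)$.

\section{Conclusion}
When $L=o(N)$, a code based on frequencies and positions can match the minimax regret of prefix codes to within $o(1)$ bits, in the time it takes a word RAM to read the packed input. Poisson corrections let a fixed table encode the positions, latent variables give the NML type distribution explicit conditionals, and rounding within short segments produces the integer lengths. The constants in our proofs are large. It remains open to make the scheme practical, and to close the remaining $O(1)$-bit gap when $L$ is proportional to $N$.

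\end{document}
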